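# Two Moments Suffice for Multistage Linear Programs with Fixed Recourse and Sub-Gaussian Noise, up to a Logarithmic Amplification

Claude

*Autonomous unpublished manuscript*

Distributionally robust models protect a decision against all distributions that share some moment information. They do not say how far this decision is from the one that would be taken if the distribution were known. We bound this gap for linear programs with fixed recourse, $N$ constraints and any number of stages. The innovations of the noise are assumed to be sub-Gaussian martingale differences whose conditional covariance is bounded below. We show that one second-order cone program, built from the mean, the covariance matrix and the tail constant, yields a policy that is safe for all such distributions. Its cost is at most that of the best fully adaptive policy for *any one* of them, once the noise faced by that policy is amplified by a logarithmic factor.

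For a joint chance constraint with risk $\epsilon$, the factor is $O(\sqrt{\ln N\,\ln(N/\epsilon)})$. Here $\epsilon$ must not exceed a constant, which is $0.1$ for Gaussian noise and much smaller in general. For expected cost under complete recourse, a similar bound holds up to an additive tolerance. The order $\ln N$ is optimal for affine policies, and no robust policy improves on $\sqrt{\ln N}$. We also treat heavier tails. In the chance-constrained case, a number of sample paths linear in the dimension suffices.

*Subject classifications:* Programming: stochastic. Statistics: estimation. Inventory/production: uncertainty.

## 1. Introduction

Many planning problems ask for a sequence of decisions $y_0,y_1,\dots,y_T$ while random data $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^m$ are revealed. A firm may adjust shipments as it observes demand, or a utility may dispatch storage as it observes wind. In the linear case, the decisions must satisfy $N$ inequalities

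$$Wy=\sum_{t=0}^T W_ty_t\ \ge\ b+A\xi. \tag{1}$$

The matrix $W$ is deterministic, which is known as fixed recourse. A *policy* chooses each $y_t$ as a Borel function of $\xi_1,\dots,\xi_t$.

Two obstacles stand in the way of finding a good policy. Even when the distribution $F$ of $\xi$ is known, scenario trees grow exponentially with $T$ (Shapiro and Nemirovski 2005). Moreover, $F$ is rarely known. Following Scarf (1958), one can replace it with a set $\mathcal D$ of distributions and consider

$$\text{(DRSP)}\qquad \underset{y(\cdot)}{\text{minimize}}\ \ \sup_{F\in\mathcal D}\mathbb E_F[c^{\mathsf T}y(\xi)]\quad\text{subject to (1)}.$$

When feasibility cannot be guaranteed, one considers the chance-constrained program

$$\text{(DRCP)}\qquad \underset{x\in\mathcal X,\ y(\cdot)}{\text{minimize}}\ \ c_0^{\mathsf T}x\quad\text{subject to}\quad \inf_{F\in\mathcal D}\mathbb P_F\big(Wy(\xi)\ge b(x)+A(x)\xi\big)\ge1-\epsilon .$$

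Here $\mathcal X$ is a polyhedron, and $b$ and $A$ are affine in the design $x$. The value-at-risk of an operating cost is minimized by making its bound a component of $x$.

Delage and Ye (2010) built $\mathcal D$ from a confidence region for the mean and the covariance matrix. For a wide class of single-stage costs, they showed that the robust problem is tractable and that its value bounds the true cost of its solution with high probability. This certifies safety. It leaves open how much is lost by reducing the data to two moments. Their Remark 1 also sets aside lower bounds on the covariance matrix, since these are hard to handle and seldom affect the worst case. We will see that such a lower bound, together with a tail condition, is what controls the loss. Some extra condition is needed, since distributions with equal moments can call for incompatible decisions (Cristi et al. 2026).

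The usual way to obtain a tractable multistage model is to restrict attention to affine policies (Charnes and Cooper 1963, Ben-Tal et al. 2004, Chen et al. 2008). These are optimal in certain structured control problems (Bertsimas et al. 2010, Murthy and Padmanabhan 2026, Nylöf et al. 2026). For two-stage robust problems with sign restrictions, they achieve a ratio of $O(\sqrt m)$ (Bertsimas and Goyal 2012). Packing and covering structure improves this to a polylogarithmic ratio (El Housni and Goyal 2021, El Housni et al. 2021). For general multistage programs, Kuhn et al. (2011) measure the loss instance by instance with affine dual policies. We know of no a priori bound that is logarithmic in the problem size and valid for an arbitrary matrix $W$.

Three other results are close to ours. Nemirovski and Shapiro (2006) measure the conservatism of an approximation by an amplification of the noise, and we adopt this measure. They treat noise that is revealed all at once. Pisier's $K$-convexity estimate (see Pisier 1989) implies a logarithmic guarantee for linear policies when the noise is Gaussian and the cost is a norm, but it relies on symmetry. Fawzi (2021) uses the fact that nonnegative slacks have little low-degree content to prove that certain sets have no small linear description.

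Our main contribution is a linearization theorem. Suppose that the noise has sub-Gaussian martingale innovations with conditional covariance bounded below. Suppose also that some policy, however complicated, satisfies (1) with probability at least $1-\epsilon_0$, where $\epsilon_0$ depends only on the tail constant. Then some affine policy satisfies (1) on the whole covariance ellipsoid of radius of order $1/\sqrt{\ln N}$.

In the other direction, it is classical that a radius of order $\sqrt{\ln(N/\epsilon)}$ makes an affine policy safe (Ben-Tal and Nemirovski 2000). The robust problem and the stochastic problem for each admissible distribution therefore lie between two values of the same cone program. The ratio of the two radii depends on the horizon and the dimension only through $\ln N$.

Section 2 proves the theorem, applies it to the DRCP and the DRSP, and examines its sharpness. Section 3 treats estimated moments. In general our guarantee compares noise levels and does not bound a ratio of costs. Section 4 presents a class of problems in which it does.

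## 2. Multistage Programs under Moment Information

Fix $\mu_0$ and $\Sigma_0\succ0$, and assume that $N\ge2$. Let $L$ be the lower triangular Cholesky factor of $\Sigma_0$, and define the innovations $\zeta=L^{-1}(\xi-\mu_0)$. The blocks $\zeta_1,\dots,\zeta_t$ generate the same $\sigma$-algebra $\mathcal F_t$ as $\xi_1,\dots,\xi_t$. After replacing $b$ with $b+A\mu_0$ and $A$ with $AL$, System (1) reads

$$Wy\ \ge\ b+A\zeta=b+\sum_{t=1}^TA_t\zeta_t. \tag{2}$$

*Amplifying the noise by $\alpha$* means replacing $\xi$ with $\mu_0+\alpha(\xi-\mu_0)$, or equivalently $A$ with $\alpha A$ in (2).

We measure tails with a norm $\|Z\|_*$ of one of three types:

- the $L_p$ norm, for a fixed $p\ge4$;
- the sub-Gaussian norm $\sup_{p\ge4}(4/p)^{1/2}\|Z\|_p$;
- the sub-exponential norm $\sup_{p\ge4}(4/p)\|Z\|_p$.

Each of them dominates $\|Z\|_4$. Throughout, $\sigma\ge1$ is a constant, $\|\cdot\|$ is the Euclidean or spectral norm, and $\bullet$ is the Frobenius inner product.

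ASSUMPTION 1. *For each $t$, the conditional law of $\zeta_t$ given $\mathcal F_{t-1}$ almost surely has mean zero and satisfies $\|e^{\mathsf T}\zeta_t\|_*\le\sigma$ for all unit vectors $e$.*

ASSUMPTION 2. *For each $t$, $\mathbb E[\zeta_t\zeta_t^{\mathsf T}\mid\mathcal F_{t-1}]\succeq I$ almost surely.*

When $T=1$, Assumption 1 places $F$ in the set $\mathcal D_1(\mathbb R^m,\mu_0,\Sigma_0,0,\sigma^2)$ of Delage and Ye (2010), and Assumption 2 is the lower bound of their Remark 1. Both assumptions hold for $\mathcal N(\mu_0,\Sigma_0)$, whatever its serial correlation. They also hold for independent isotropic log-concave innovations, with the sub-exponential norm and an absolute constant $\sigma$.

We will use the following standard maximal inequality.

LEMMA 1. *Let $Z_1,\dots,Z_T$ be martingale differences whose conditional $*$-norms are bounded by constants $a_t$ with $\sum_ta_t^2\le1$. Then, for $0<\delta<1$,*

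$$\mathbb P\Big(\max_t|Z_1+\dots+Z_t|>\tau(\delta)\Big)\le\delta .$$

*Here $\tau(\delta)\ge1$ equals $\sqrt p\,\delta^{-1/p}$, $C\sqrt{\ln(2/\delta)}$ or $C\ln(2/\delta)$ for the three types of norm respectively, and $C$ is an absolute constant.*

Proof: In the first case, combine Doob's inequality with the bound

$$\Big\|\sum_tZ_t\Big\|_p^2\le(p-1)\sum_t\|Z_t\|_p^2 \tag{3}$$

of Rio (2009). In the other two cases, $\mathbb E[e^{sZ_t}\mid\mathcal F_{t-1}]\le e^{C's^2a_t^2}$ holds for all $s$ and for $|s|\le1/C'$ respectively (Vershynin 2018, Propositions 2.5.2 and 2.7.1). Apply the maximal inequality to the resulting exponential supermartingales. □

### 2.1. The Affine Program and Its Dual

An affine policy has the form $\bar y+Y\zeta$, where the blocks of $Y$ satisfy $Y_{ts}=0$ for $s>t$. We say that it has *margin $r$* if it satisfies (2) whenever $\|\zeta\|\le r$. Equivalently,

$$r\,\|(WY-A)_i\|\le(W\bar y-b)_i,\qquad i=1,\dots,N, \tag{4}$$

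where the index $i$ selects a row. Let $v(r)$ be the infimum of $c_0^{\mathsf T}x$ over all $x\in\mathcal X$, $\bar y$ and $Y$ that satisfy (4) with $b=b(x)$ and $A=A(x)$. This is the affinely adjustable counterpart of Ben-Tal et al. (2004). It is a second-order cone program of polynomial size.

Our first step describes the certificates of infeasibility for (4). Below, $V_i$ is a row of a matrix $V\in\mathbb R^{N\times m}$, and $V_s$ is its block of columns for stage $s$.

LEMMA 2. *Fix $b,A,c$, a number $v$, and $0<\rho<r$. Suppose that no affine policy with margin $\rho$ has $c^{\mathsf T}\bar y\le v$. Then there are $\pi_0\ge0$, $\pi\in\mathbb R^N_+$ and $V$ such that $W^{\mathsf T}\pi=\pi_0c$ and*

$$W_t^{\mathsf T}V_s=0\quad(s\le t),\qquad \|V_i\|\le r\pi_i\quad(1\le i\le N). \tag{5}$$

*Moreover, with $B=V^{\mathsf T}A$ and $\Theta=\operatorname{trace}B$, each diagonal block $B_{tt}$ is symmetric positive semi-definite, and*

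$$\pi^{\mathsf T}b+\Theta>\pi_0v,\qquad \sum_{s\le t}\|B_{st}\|_F^2\le\Theta^2. \tag{6}$$

Proof: Choose a polytope that lies between the balls of radii $\rho$ and $r$. By hypothesis, the following linear system in $(\bar y,Y)$ is infeasible:

$$c^{\mathsf T}\bar y\le v,\qquad (W(\bar y+Yz)-b-Az)_i\ge0\quad\text{for all $i$ and all vertices $z$}.$$

Let $\pi_0$ and $\lambda_{iz}$ be the multipliers given by Farkas' lemma. Set $\pi_i=\sum_z\lambda_{iz}$ and $V_i=\sum_z\lambda_{iz}z^{\mathsf T}$. This gives $W^{\mathsf T}\pi=\pi_0c$, Condition (5), and $\pi^{\mathsf T}b+V\bullet A>\pi_0v$.

Now keep $\pi$ fixed, and replace $V$ with a maximizer of $V\bullet A$ over the compact set defined by (5). Let $U$ be block upper triangular with $\|U\|\le1$. Since $(VU)_t=\sum_{s\le t}V_sU_{st}$, the matrix $VU$ also satisfies (5). Hence

$$U\bullet B=(VU)\bullet A\le\Theta .$$

First take $U$ equal to the identity, except for an arbitrary contraction in block $(t,t)$. It follows that the trace of $B_{tt}$ equals the sum of its singular values, so $B_{tt}$ is symmetric positive semi-definite. Next take $U$ equal to the block upper triangular part of $B$, divided by its Frobenius norm if that is nonzero. This gives the second inequality in (6). □

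The certificate suggests the dual policy $\pi+V\zeta$, as in Kuhn et al. (2011). Two difficulties prevent us from using it. It can be negative, and it puts weight on the scenarios where a chance-constrained policy fails. We will condition on success and then replace $\zeta$ with a stopped martingale.

### 2.2. Conditioning on Success

Let $w$ be a function of $\zeta$ with values in $[0,1]$, and suppose that

$$\Delta:=1-\mathbb E[w]\le(32\sigma^2)^{-2}. \tag{7}$$

Let $q_t=\mathbb E[w\mid\mathcal F_t]$, and let $\mathbb Q$ be the measure with density $w/q_0$ with respect to $\mathbb P$. Under $\mathbb Q$, the conditional law of $\zeta_t$ has density $q_t/q_{t-1}$ with respect to its conditional law under $\mathbb P$. The noise therefore acquires a drift $u_t=\mathbb E_{\mathbb Q}[\zeta_t\mid\mathcal F_{t-1}]$.

The next lemma shows that the total drift is small, however long the horizon. It is a fourth-moment analogue of Föllmer's entropy formula for Brownian motion (see Lehec 2013).

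LEMMA 3. *Under Assumption 1, $\ \mathbb E_{\mathbb Q}\sum_t\|u_t\|^2\le16\sigma^2\Delta\le(8\sigma)^{-2}$.*

Proof: Condition on $\mathcal F_{t-1}$, write $q=q_{t-1}$, and suppose that $q>0$. For a unit vector $e$, we have $q\,e^{\mathsf T}u_t=\mathbb E[e^{\mathsf T}\zeta_t\,(q_t-q)]$. By the Cauchy–Schwarz inequality,

$$q^2(e^{\mathsf T}u_t)^2\le\mathbb E\big[(e^{\mathsf T}\zeta_t)^2(\sqrt{q_t}+\sqrt q)^2\big]\ \mathbb E\big[(\sqrt{q_t}-\sqrt q)^2\big].$$

Since $\mathbb E[q_t^2]\le q\le1$, the first factor is at most $2\sigma^2(\sqrt q+q)\le4\sigma^2\sqrt q$. The second factor equals $2\sqrt q\,(\sqrt q-\mathbb E\sqrt{q_t})$. Thus

$$q_{t-1}\|u_t\|^2\le8\sigma^2\big(\sqrt{q_{t-1}}-\mathbb E[\sqrt{q_t}\mid\mathcal F_{t-1}]\big).$$

This also holds where $q_{t-1}=0$, if we set $u_t=0$ there. Taking expectations and summing over $t$ gives

$$q_0\,\mathbb E_{\mathbb Q}\sum_t\|u_t\|^2\le8\sigma^2(\sqrt{q_0}-\mathbb E\sqrt w)\le8\sigma^2\Delta .$$

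The claim follows because $q_0\ge1/2$. □

For the next lemma, set

$$\delta_0=\frac1{32\sigma^4},\qquad\Lambda=2\sigma\,\tau(\delta_0/N).$$

LEMMA 4. *Suppose that Assumptions 1 and 2 hold. Let $\beta_1,\dots,\beta_N\in\mathbb R^m$ have norm at most one, and denote their blocks by $\beta_{it}$. Then there is a sequence $\eta=(\eta_1,\dots,\eta_T)$ of $\mathbb Q$-martingale differences such that:*

1. *$|\beta_{it}^{\mathsf T}\eta_t|\le\Lambda$ and $|\beta_i^{\mathsf T}\eta|\le2\Lambda$ for all $i$ and $t$, almost surely;*
2. *$\mathbb E_{\mathbb Q}[\eta_t\zeta_t^{\mathsf T}]=\mathbb E_{\mathbb Q}[\eta_t\eta_t^{\mathsf T}]$, and this matrix lies between $I/2$ and $4\sigma^2I$.*

Proof: We define $\eta_t$ recursively. Let $S_{it}=\sum_{s\le t}\beta_{is}^{\mathsf T}\eta_s$. Call stage $t$ *active* if $q_s\ge1-\delta_0$ and $\max_i|S_{is}|\le\Lambda$ for all $s<t$. This event belongs to $\mathcal F_{t-1}$. At an inactive stage, set $\eta_t=0$.

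At an active stage, work conditionally on $\mathcal F_{t-1}$ and define

$$G=\Big\{\max_i|\beta_{it}^{\mathsf T}\zeta_t|\le\Lambda/2\Big\},\qquad k=q_t\mathbb 1_G,\qquad \nu=\frac{\mathbb E[k\zeta_t]}{\mathbb E[k]},\qquad \eta_t=(\zeta_t-\nu)\mathbb 1_G .$$

By construction, $\mathbb E_{\mathbb Q}[\eta_t]=0$ and $\mathbb E_{\mathbb Q}[\eta_t\zeta_t^{\mathsf T}]=\mathbb E_{\mathbb Q}[\eta_t\eta_t^{\mathsf T}]$.

Lemma 1, applied to a single term, and the union bound give $\mathbb P(G^c)\le\delta_0$. Hence

$$\mathbb E[(1-k)^2]\le\mathbb E[1-k]\le2\delta_0=(4\sigma^2)^{-2}.$$

For a unit vector $e$, the Cauchy–Schwarz inequality and the two assumptions now yield

$$\big|\mathbb E[k\,e^{\mathsf T}\zeta_t]\big|=\big|\mathbb E[(1-k)\,e^{\mathsf T}\zeta_t]\big|\le\tfrac14,\qquad \mathbb E[k\,(e^{\mathsf T}\zeta_t)^2]\ge\tfrac34 .$$

Since $\mathbb E[k]\ge15/16$, it follows that $\|\nu\|\le1/3$ and

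$$\mathbb E_{\mathbb Q}[(e^{\mathsf T}\eta_t)^2]\ \ge\ \mathbb E\big[k\,(e^{\mathsf T}(\zeta_t-\nu))^2\big]\ \ge\ \tfrac34-\tfrac1{15}\ \ge\ \tfrac23. \tag{8}$$

The conditional density of $\mathbb Q$ is at most $32/31$. So the conditional $*$-norm of $e^{\mathsf T}\eta_t$ under $\mathbb Q$ is at most $(32/31)^{1/4}(\sigma+1/3)\le2\sigma$. This gives the upper bound in Property 2.

We also have $|\beta_{it}^{\mathsf T}\eta_t|\le\Lambda/2+1/3\le\Lambda$. All the sums $S_{it}$ are frozen once one of them exceeds $\Lambda$ in absolute value, so Property 1 holds.

It remains to show that stages are usually active. Lemma 1 under $\mathbb Q$ and the union bound give $\mathbb Q(\max_{i,t}|S_{it}|>\Lambda)\le\delta_0$. Doob's inequality for the nonnegative $\mathbb P$-martingale $1-q_t$ gives

$$\mathbb Q\Big(\min_tq_t<1-\delta_0\Big)\le\frac{2\Delta}{\delta_0}\le\frac1{16}.$$

Thus all stages are active with $\mathbb Q$-probability at least $3/4$. Together with (8), this gives the lower bound in Property 2. □

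### 2.3. Linearizing an Arbitrary Policy

We can now prove the main result.

THEOREM 1. *Suppose that Assumptions 1 and 2 hold, and let*

$$\epsilon_0=10^{-6}\sigma^{-10},\qquad \rho=\frac1{20\,\sigma\,\tau(\delta_0/N)}.$$

*(a) If some policy satisfies (2) with probability at least $1-\epsilon_0$, then some affine policy has margin $\rho$.*

*(b) If an integrable policy $y$ satisfies (2) almost surely, then for every $c$ some affine policy with margin $\rho$ has $c^{\mathsf T}\bar y\le\mathbb E[c^{\mathsf T}y]$.*

*If $\zeta$ is standard Gaussian, then (a) also holds with $\epsilon_0=1/10$ and $\rho=1/\big(5\sqrt{2\ln(20N)}\big)$.*

Proof: In case (a), set $c=0$ and $v=0$. In case (b), set $v=\mathbb E[c^{\mathsf T}y]$. Suppose that the conclusion fails, and apply Lemma 2 with $r=1/(8\Lambda)>\rho$.

STEP 1. We choose $w$ so that $y$ is feasible under $\mathbb Q$ and

$$\mathbb E_{\mathbb Q}[\pi^{\mathsf T}A\zeta]\ge0. \tag{9}$$

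In case (a), let $S$ be an event on which $y$ is feasible and bounded, with $\mathbb P(S^c)\le1.5\epsilon_0$. In case (b), let $S$ be the event that $y$ is feasible.

Let $Z=g^{\mathsf T}\zeta$, where $g$ is a unit vector such that $A^{\mathsf T}\pi=\|A^{\mathsf T}\pi\|\,g$. Then $\mathbb E[Z]=0$ and $\mathbb E[Z^2]\ge1$, while (3) gives $\|Z\|_4\le\sqrt3\,\sigma$. By Hölder's inequality, $\mathbb E|Z|\ge1/(3\sigma^2)$. The negative part of $Z$ therefore has mean at least $1/(6\sigma^2)$. Define

$$a=\mathbb E[|Z|\mathbb 1_{S^c}],\qquad\theta=12\sigma^2a,\qquad w=\mathbb 1_S\,(1-\theta\,\mathbb 1_{Z<0}).$$

Hölder's inequality gives $a\le\sqrt3\,\sigma(1.5\epsilon_0)^{3/4}$, so $\theta\le9\cdot10^{-4}\sigma^{-4}$. Since $\Delta\le\theta+1.5\epsilon_0$, Condition (7) holds. Also, $a\le1/(12\sigma^2)$, and hence

$$\mathbb E[wZ]\ge-a+\theta\Big(\frac1{6\sigma^2}-a\Big)\ge0 .$$

This proves (9). In case (b), we have $\mathbb Q=\mathbb P$. In both cases, $y$ is $\mathbb Q$-integrable and $\mathbb E_{\mathbb Q}[c^{\mathsf T}y]=v$.

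STEP 2. We construct a dual policy. Apply Lemma 4 with $\beta_i^{\mathsf T}=V_i/(r\pi_i)$, taking $\beta_i=0$ if $\pi_i=0$. Let $\tilde\pi=\pi+4V\eta$. This vector is bounded, and $\tilde\pi_i\ge\pi_i(1-8r\Lambda)=0$.

Consider the term $\eta_s^{\mathsf T}V_s^{\mathsf T}W_ty_t$. For $s\le t$, it vanishes by (5). For $s>t$, it has mean zero under $\mathbb Q$, because $V_s\eta_s$ is a bounded martingale difference and $y_t$ is $\mathcal F_{s-1}$-measurable. Hence $\mathbb E_{\mathbb Q}[\tilde\pi^{\mathsf T}Wy]=\pi_0v$. Multiplying (2) by $\tilde\pi$ and using (9), we obtain

$$\pi_0v\ \ge\ \mathbb E_{\mathbb Q}[\tilde\pi^{\mathsf T}(b+A\zeta)]\ \ge\ \pi^{\mathsf T}b+4\,\mathbb E_{\mathbb Q}[\eta^{\mathsf T}B\zeta]. \tag{10}$$

STEP 3. We bound $\mathbb E_{\mathbb Q}[\eta^{\mathsf T}B\zeta]=\sum_{s,t}\mathbb E_{\mathbb Q}[\eta_s^{\mathsf T}B_{st}\zeta_t]$ from below. The terms with $s>t$ vanish. The terms with $s=t$ sum to at least $\Theta/2$, by Lemma 4 and the fact that $B_{tt}\succeq0$.

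In the terms with $s<t$, we may replace $\zeta_t$ with $u_t$. The Cauchy–Schwarz inequality and the orthogonality of the $\eta_s$ give

$$\Big|\sum_t\mathbb E_{\mathbb Q}\Big[u_t^{\mathsf T}\sum_{s<t}B_{st}^{\mathsf T}\eta_s\Big]\Big|\le\Big(\mathbb E_{\mathbb Q}\sum_t\|u_t\|^2\Big)^{1/2}\Big(4\sigma^2\sum_{s<t}\|B_{st}\|_F^2\Big)^{1/2}\le\frac\Theta4,$$

where the last step uses Lemma 3 and (6). Thus $\mathbb E_{\mathbb Q}[\eta^{\mathsf T}B\zeta]\ge\Theta/4$. Inequality (10) now gives $\pi_0v\ge\pi^{\mathsf T}b+\Theta$, which contradicts (6).

The Gaussian constants are derived in the appendix. □

### 2.4. Guarantees for the Robust Programs

Let $\Psi(\mathcal D,\alpha)$ be the optimal value of the DRCP over all policies when the noise is amplified by $\alpha$. We write $\Psi(F,\alpha)$ when $\mathcal D=\{F\}$. Infeasible programs have value $+\infty$.

THEOREM 2. *Let $\mathcal D$ be any set of distributions, and let $\Omega>0$ satisfy $\mathbb P_F(e^{\mathsf T}\zeta>\Omega)\le\epsilon/N$ for all $F\in\mathcal D$ and all unit vectors $e$. Then every affine policy with margin $\Omega$ is feasible for the DRCP. If $F_0$ satisfies Assumptions 1 and 2, with constants $\epsilon_0\ge\epsilon$ and $\rho$ as in Theorem 1, then*

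$$\Psi(\mathcal D,1)\ \le\ v(\Omega)\ \le\ \Psi(F_0,\alpha),\qquad\alpha=\Omega/\rho .$$

Proof: A policy with margin $\Omega$ violates row $i$ only if $e^{\mathsf T}\zeta>\Omega$, where $e$ is the unit vector opposite to $(WY-A)_i$. The union bound gives feasibility and the first inequality.

Now let $x$ be feasible for $F_0$ with the noise amplified by $\alpha$. Theorem 1(a), applied to $b(x)$ and $\alpha A(x)$, gives an affine policy with margin $\rho$. Dividing its matrix $Y$ by $\alpha$ gives a policy with margin $\alpha\rho=\Omega$ for $b(x)$ and $A(x)$. Hence $v(\Omega)\le c_0^{\mathsf T}x$. □

If the members of $\mathcal D$ satisfy Assumption 1, Lemma 1 allows $\Omega=\sigma\tau(\epsilon/N)$. For the set $\mathcal D_1$ of Delage and Ye (2010), whose members satisfy $\mathbb E[\zeta\zeta^{\mathsf T}]\preceq\gamma_2I$, Chebyshev's inequality allows $\Omega=\sqrt{\gamma_2N/\epsilon}$. Table 1 lists the resulting factors. The policy does not depend on $F_0$, so a single policy meets the bound against all admissible $F_0$ at once.

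**Table 1.** Amplification factors. Hidden constants depend only on the tail constants.

| Set $\mathcal D$ | Benchmark $F_0$ | Factor $\alpha$ |
|---|---|---|
| $\{\mathcal N(\mu_0,\Sigma_0)\}$ | Gaussian | $10\sqrt{\ln(20N)\ln(N/\epsilon)}$ |
| sub-Gaussian | sub-Gaussian | $O(\sqrt{\ln N\,\ln(N/\epsilon)})$ |
| sub-exponential | sub-exponential | $O(\ln N\,\ln(N/\epsilon))$ |
| bounded $p$-th moments | bounded $p$-th moments | $O(p\,N^{2/p}\epsilon^{-1/p})$ |
| bounded $p$-th moments | sub-Gaussian | $O((N/\epsilon)^{1/p}\sqrt{p\ln N})$ |
| $\mathcal D_1$ | sub-Gaussian | $O(\sqrt{\gamma_2(N/\epsilon)\ln N})$ |

We turn to the DRSP, where $b$ and $A$ are fixed and no violation is allowed. Let $\Phi(F,\alpha)$ be the infimum of $\mathbb E_F[c^{\mathsf T}y]$ over integrable, almost surely feasible policies when the noise is amplified by $\alpha$.

ASSUMPTION 3. *The nominal program $\min\{c^{\mathsf T}y:Wy\ge b\}$ has a finite value. For each coordinate $l$ of $\zeta$ and each sign, there is a vector $y^{l,\pm}$ that vanishes in the stages before coordinate $l$ is revealed and satisfies $Wy^{l,\pm}\ge\pm Ae_l$. Here $e_l$ is the $l$-th coordinate vector.*

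The second condition follows from complete recourse in the usual staircase form. The vectors $y^{l,\pm}$ can be found by linear programming. Let $K>0$ be a bound on all the numbers $|c^{\mathsf T}y^{l,\pm}|$. We use these vectors to repair an affine policy, in the spirit of the deflected rules of Chen et al. (2008).

THEOREM 3. *Suppose that Assumption 3 holds, and let $\mathcal D$ consist of all distributions that satisfy Assumption 1. Given a tolerance $\omega>0$, set*

$$\epsilon=\min\Big\{\frac12,\Big(\frac{\omega}{4Km\sigma}\Big)^2\Big\},\qquad\Omega=\sigma\tau(\epsilon/N).$$

*One second-order cone program and $2m$ linear programs yield a policy $y$ that satisfies (2) for every $\zeta$. For every $F_0$ that satisfies Assumptions 1 and 2, with $\rho$ as in Theorem 1(b),*

$$\sup_{F\in\mathcal D}\mathbb E_F[c^{\mathsf T}y]\ \le\ \Phi(F_0,2\Omega/\rho)+\omega .$$

*In the sub-Gaussian case, the amplification factor is $O\big(\sqrt{\ln N\,\ln(N+NmK/\omega)}\big)$.*

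Proof: Let $\bar v(r)$ be the infimum of $c^{\mathsf T}\bar y$ subject to (4). Using $rY$ as a variable shows that $\bar v$ is convex. It is also finite. Indeed, it is at least the nominal value $\bar v(0)$, and a policy with margin $r$ is obtained by adding $\frac12\sum_l[(r+e_l^{\mathsf T}\zeta)y^{l,+}+(r-e_l^{\mathsf T}\zeta)y^{l,-}]$ to a nominal solution.

Take $(\bar y,Y)$ with margin $\Omega$ and $c^{\mathsf T}\bar y\le\bar v(\Omega)+\omega/4$. Write $h=W\bar y-b$ and $D=WY-A$. Let $\vartheta$ be the first stage $t$ at which $|\sum_{s\le t}D_{is}\zeta_s|>h_i$ for some $i$, with $\vartheta=T+1$ if there is none. By Lemma 1, $\mathbb P_F(\vartheta\le T)\le\epsilon$ for all $F\in\mathcal D$.

Let $z$ agree with $\zeta$ before stage $\vartheta$ and vanish from then on, and let $z'=\zeta-z$. Define

$$y=\bar y+Yz+\sum_l|z'_l|\,y^{l,\operatorname{sign}(z'_l)}.$$

Each $y_t$ is $\mathcal F_t$-measurable. The policy is always feasible, because $|Dz|\le h$ componentwise. Moreover, the Cauchy–Schwarz inequality gives $\mathbb E_F\|z'\|_1\le m\sigma\sqrt\epsilon\le\omega/(4K)$.

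Let $\pi\ge0$ be an optimal dual solution of the nominal program, so that $W^{\mathsf T}\pi=c$ and $\pi^{\mathsf T}b=\bar v(0)$. Then

$$c^{\mathsf T}(\bar y+Yz)=\pi^{\mathsf T}(b+h+Dz+Az)\le2c^{\mathsf T}\bar y-\bar v(0)+\pi^{\mathsf T}Az .$$

We have $\pm\pi^{\mathsf T}Ae_l\le c^{\mathsf T}y^{l,\pm}\le K$ and $\mathbb E_F[z]=-\mathbb E_F[z']$. Therefore

$$\mathbb E_F[c^{\mathsf T}y]\le2\bar v(\Omega)-\bar v(0)+\omega/2+2K\,\mathbb E_F\|z'\|_1\le\bar v(2\Omega)+\omega .$$

Finally, Theorem 1(b) and the rescaling used in Theorem 2 give $\bar v(2\Omega)\le\Phi(F_0,2\Omega/\rho)$. □

REMARK 1. Assumption 2 is never imposed inside an optimization problem, so it causes none of the computational difficulties noted by Delage and Ye (2010). It only restricts the benchmark. It cannot be dropped, since amplification has no effect on the Dirac measure at $\mu_0$.

### 2.5. Examples

The following examples show which parts of these bounds are necessary. They use vectors of independent random signs. By Khintchine's inequality, these satisfy both assumptions with the sub-Gaussian norm and $\sigma=2$.

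EXAMPLE 1. **The Factor $\Omega$ Is Needed by Every Robust Method**

Let $T=1$ and $\epsilon\le1/10$. Consider minimizing $x$ subject to $\|\zeta\|_\infty\le x$, so that $N=2m$. If $F_0$ has independent random signs, then $\Psi(F_0,\alpha)=\alpha$.

Let $G$ put mass $2\epsilon/N$ on each point $\pm ae_l$ and the remaining mass on the origin. Then $\Psi(G,1)=a$. Under $G$, we have $\|e^{\mathsf T}\zeta\|_p\le a(4\epsilon/N)^{1/p}$ for all $p\ge2$ and all unit vectors $e$.

Write $R=N/(4\epsilon)$. Then $G\in\mathcal D_1$ for $a=\sqrt{\gamma_2R}$, when the support is unrestricted. For the three types of norm, $G$ satisfies Assumption 1 with $a=\sigma R^{1/p}$, $a=\sigma\sqrt{(\ln R)/2}$ and $a=\sigma(\ln R)/2$ respectively. In each case, $\Psi(\mathcal D,1)\le\Psi(F_0,\alpha)$ requires $\alpha\ge a$, and $a$ is of the order of $\Omega$ for fixed $p$. The rows of Table 1 labeled with a sub-Gaussian benchmark are therefore optimal up to a factor $O(\sqrt{\ln N})$, even with unlimited computation.

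EXAMPLE 2. **The Order $\ln N$ Is Needed by Affine Policies**

Let $d\ge3$ and $T=2^d$, and let the $\zeta_t$ be independent and uniform on $\{-1,1\}^d$. At stage $t$, one must choose weights $y_{tg}$, indexed by $g\in\{-1,1\}^d$, such that

$$y_{tg}\ge0,\qquad\sum_gy_{tg}=1,\qquad\sum_gy_{tg}\,g=s\,\zeta_t .$$

This system has $N\le2\cdot4^d$ rows. At noise level $s=1$, putting all the weight on $g=\zeta_t$ is always feasible.

Given the past, an affine policy has the form $y_{tg}=p_g+f_g^{\mathsf T}\zeta_t$. Suppose that it is feasible for all $2^d$ values of $\zeta_t$. Then $\|f_g\|_1\le p_g$, $\sum_gp_g=1$ and $\sum_ggf_g^{\mathsf T}=sI$. Taking the trace gives $sd\le1$.

For $s>1/d$, an affine policy therefore fails at each stage with conditional probability at least $2^{-d}$. It succeeds overall with probability at most $(1-2^{-d})^T\le1/e$. Affine policies thus lose a factor of at least $d\ge(\log_2N-1)/2$ in the noise level, even when the distribution is known. It follows that the order $1/\sqrt{\ln N}$ of the sub-Gaussian margin in Theorem 1 is also optimal.

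EXAMPLE 3. **Linear Constraints Are Needed**

Let $\zeta$ be an $n\times n$ matrix, and minimize $x$ subject to $\|\zeta\|\le x$. This is a single semi-definite constraint of order $2n$. For standard Gaussian entries and fixed $\epsilon$, a value $x=O(\sqrt n)$ suffices.

Now let $\zeta=gh^{\mathsf T}$, where $g$ and $h$ are independent sign vectors. Its entries have mean zero and identity covariance. Applying Khintchine's inequality twice gives $\|g^{\mathsf T}Uh\|_p\le p\|U\|_F$, so this law is sub-exponential with $\sigma=4$. Yet $\|\zeta\|=n$ always. An amplification of order $\sqrt n$ is therefore needed, whereas Theorem 2 gives a polylogarithmic factor for any linear system of polynomial size.

REMARK 2. We do not know whether tractable nonlinear policies can close the gap between $\sqrt{\ln N}$ and $\ln N$. Our constants are also far from practical. In particular, outside the Gaussian case, the guarantee of Theorem 2 covers only very small risk levels. Theorem 3 has no such restriction.

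## 3. Data-driven Problems

We now suppose that $\mu_0$ and $\Sigma_0$ are unknown, and that we observe $M$ independent sample paths from $F_0$. Let $\hat\mu$ and $\hat\Sigma$ be their empirical mean and covariance matrix. Let $\hat v(r)$ be the value of the affine program when these estimates replace $\mu_0$ and $\Sigma_0$. The analysis uses a two-sided confidence region of the form introduced by Delage and Ye (2010, Theorem 2). One side gives safety, and the other side bounds the loss.

THEOREM 4. *Suppose that $F_0$ satisfies Assumptions 1 and 2 with the sub-Gaussian norm, a known $\sigma$, and some $\mu_0$ and $\Sigma_0$. Let $\epsilon\le\epsilon_0$ and $\Omega=\sigma\tau(\epsilon/N)$. If $M\ge C\sigma^4(m+\ln(1/\delta))$ for a suitable absolute constant $C$, then with probability at least $1-\delta$ over the sample:*

1. *every feasible solution of the empirical program with margin $3\Omega$ satisfies the constraints with $F_0$-probability at least $1-\epsilon$;*
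2. *$\Psi(F_0,1)\le\hat v(3\Omega)\le\Psi(F_0,5\sigma\Omega/\rho)$.*

Proof: By Lemma 1, every projection $e^{\mathsf T}\zeta$ on a unit vector has sub-Gaussian norm $O(\sigma)$. Also, $I\preceq\mathbb E[\zeta\zeta^{\mathsf T}]\preceq\sigma^2I$. We use the standard concentration bounds for sub-Gaussian vectors (Vershynin 2018, Chapter 4). For the stated $M$, with probability at least $1-\delta$, the empirical mean of $\zeta$ has norm at most $1/4$, and its empirical second moment matrix is within $1/4$ of the true one in spectral norm. On this event,

$$(\hat\mu-\mu_0)^{\mathsf T}\Sigma_0^{-1}(\hat\mu-\mu_0)\le\tfrac1{16},\qquad\tfrac12\Sigma_0\preceq\hat\Sigma\preceq2\sigma^2\Sigma_0 .$$

Write $\mathcal E(\mu,\Sigma,r)=\{\xi:(\xi-\mu)^{\mathsf T}\Sigma^{-1}(\xi-\mu)\le r^2\}$. Since $\Omega\ge1$, the triangle inequality gives

$$\mathcal E(\mu_0,\Sigma_0,\Omega)\subseteq\mathcal E(\hat\mu,\hat\Sigma,3\Omega)\subseteq\mathcal E(\mu_0,\Sigma_0,5\sigma\Omega).$$

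The class of affine policies, viewed as functions of $\xi$, does not depend on the moments used to standardize it. Having margin $r$ means being feasible on the corresponding ellipsoid. Hence every empirical solution has true margin $\Omega$, and $v(\Omega)\le\hat v(3\Omega)\le v(5\sigma\Omega)$. Theorem 2, applied with $\Omega$ and with $5\sigma\Omega$, completes the proof. □

The sample size does not depend on $\epsilon$, on $N$, or on the number of decision variables.

## 4. Application to Reserve Planning

Consider a supply or energy network that follows a nominal plan. Deviations of demand from its mean are absorbed by storage and by corrective actions $j_t$, which may have lead times. The deviations $s_t$ of the stored quantities evolve as

$$s_t=s_{t-1}+\sum_{k=0}^tH_k\,j_{t-k}-(\xi_t-\mu_{0,t}),\qquad s_0=0,$$

where the matrices $H_k$ are arbitrary. Before operations begin, the planner buys reserves $x=(x^-,x^+)\ge0$ at prices $c_0\ge0$. With probability at least $1-\epsilon$, the bounds $-x^-\le(s_t,j_t)\le x^+$ must hold in all periods simultaneously. This is an instance of the DRCP, in which each equation counts as two rows.

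COROLLARY 1. *In the reserve planning problem, under the hypotheses of Theorem 2, $v(\Omega)\le(\Omega/\rho)\,\Psi(F_0,1)$. Under the hypotheses of Theorem 4, with probability at least $1-\delta$,*

$$\Psi(F_0,1)\le\hat v(3\Omega)\le O\big(\sqrt{\ln N\,\ln(N/\epsilon)}\big)\,\Psi(F_0,1).$$

Proof: Multiplying the reserves, the policy and the noise by $\alpha>0$ preserves all the constraints. Hence $\Psi(F_0,\alpha)=\alpha\Psi(F_0,1)$. Now apply Theorems 2 and 4. □

For these problems, the reserves computed from two empirical moments cost at most a logarithmic factor more than those of a planner who knows the distribution and can use any policy.

## Appendix. Proof of Theorem 1 for Gaussian Noise

Let $\Lambda=\sqrt{2\ln(20N)}$ and $r=1/(4\Lambda)>\rho$. Suppose that the conclusion fails, and apply Lemma 2 with $c=0$ and $v=0$. Define $Z$ and the $\beta_i$ as in the main proof.

STEP 1. Choose an event $S$ on which the policy is feasible and bounded, with $\mathbb P(S^c)\le0.101$. Let $z$ be the $0.101$-quantile of the standard normal variable $Z$, and let $\varphi$ be its density. We have $\mathbb E[Z\mathbb 1_{Z\ge z}]=\varphi(z)$, while $\mathbb E[Z\mathbb 1_E]\le\varphi(z)$ for every event $E$ of probability at most $0.101$.

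Let $\mathbb Q$ be $\mathbb P$ conditioned on $S\cap\{Z\ge z\}$. By the preceding two facts, $\mathbb Q$ satisfies (9). The conditioning event has probability $q_0\ge0.798$.

STEP 2. Write $\zeta=X(T)$, where $X(0)=0$ and block $t$ of the process $X$ moves as an independent standard Brownian motion during $[t-1,t]$ and is constant otherwise. Föllmer's theorem (Lehec 2013) states that, under a measure absolutely continuous with respect to Wiener measure, the coordinate process is a Brownian motion plus an adapted drift. The expected integral of the squared drift is twice the relative entropy. Hence

$$X(s)=\tilde X(s)+\int_0^su(s')\,ds',\qquad\mathbb E_{\mathbb Q}\int_0^T\|u(s)\|^2ds\le2\ln(1/q_0)\le0.68^2 .$$

Here $\tilde X$ is a $\mathbb Q$-martingale with the original law of $X$, and $u(s)$ is supported on block $t$ during $[t-1,t]$.

Let $\eta(s)$ be $\tilde X$ stopped at the first time that some $\beta_i^{\mathsf T}\tilde X$ reaches $-\Lambda$. The probability of stopping is at most $Ne^{-\Lambda^2/2}=1/20$. Set $\eta=\eta(T)$. Its blocks are square-integrable martingale differences, and $\pi+4V\eta\ge0$. Since the policy is bounded under $\mathbb Q$, Inequality (10) follows as before.

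STEP 3. By optional stopping, $\mathbb E_{\mathbb Q}[\eta\tilde X(T)^{\mathsf T}]$ is block diagonal. Its block $t$ is the identity multiplied by the expected time spent unstopped in $[t-1,t]$, which is at least $0.95$. Thus

$$\mathbb E_{\mathbb Q}[\eta^{\mathsf T}B\tilde X(T)]\ge0.95\,\Theta .$$

For $s\in[t-1,t]$, the vector $\eta(s)$ is supported on the first $t$ blocks and has covariance at most $I$. The martingale property, the Cauchy–Schwarz inequality and (6) give

$$\Big|\mathbb E_{\mathbb Q}\Big[\eta^{\mathsf T}B\int_0^Tu(s)\,ds\Big]\Big|=\Big|\mathbb E_{\mathbb Q}\int_0^T\eta(s)^{\mathsf T}Bu(s)\,ds\Big|\le0.68\Big(\sum_{k\le t}\|B_{kt}\|_F^2\Big)^{1/2}\le0.68\,\Theta .$$

Therefore $4\,\mathbb E_{\mathbb Q}[\eta^{\mathsf T}B\zeta]\ge\Theta$, and (10) contradicts (6). □
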